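# A Characterization of Distribution-Specific Sample Complexity for Approximate ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Empirical Risk Minimization (ERM) are usually proved by bounding each excess loss from below by a simpler function, symmetrizing, and estimating a Rademacher average. Local Rademacher complexities and the small-ball method both have this form. We prove that this method is complete. For every fixed distribution and hypothesis class, it determines the sample complexity of approximate ERM up to a constant factor and an arbitrarily small change in the optimization tolerance. The result covers realizable problems with any integrable nonnegative loss. It also covers agnostic problems with bounded loss, up to an additional $1/\epsilon$ samples. It follows from a converse to symmetrization with leading constant one: the one-sided generalization gap at $n$ samples is matched, within a factor $1+\eta$, by a Rademacher bound at $K(\eta)n$ samples.

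## 1 Introduction

Machine learning systems are trained by minimizing empirical risk, and the minimization is rarely exact. A useful guarantee should therefore cover every predictor whose empirical risk is nearly optimal. The number of samples needed for such a guarantee depends on the data distribution, and can be far below the worst case over distributions.

There is a standard method for bounding this number from above. One replaces each excess loss by a *minorant*, meaning a function that lies below it. One then shows that the means of the minorants exceed their Rademacher fluctuations. Using the loss itself gives local Rademacher bounds [2, 11]. Truncating the loss gives the small-ball method [12, 17].

The converse question is whether ERM can succeed with far fewer samples than any such argument certifies. Vapnik and Chervonenkis [22] answered an asymptotic version for bounded losses: strict consistency of ERM is equivalent to the existence of good minorants. As far as we know, the question for sample complexity has remained open.

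The difficulty lies in the constants. After normalization, approximate ERM succeeds when a one-sided generalization gap is at most $1-\alpha$, where $\alpha$ is the tolerated relative optimization error. A bound on this gap is informative only if it is below $1$. A converse that loses a factor $C$ in the gap therefore says nothing when $\alpha\le 1-1/C$. Drawing more samples does not repair this, because the gap need not decrease.

This paper makes the following contributions:

1. We characterize the distribution-specific sample complexity of approximate ERM by a Rademacher average of minorants (Theorem 1).
2. We prove a converse to symmetrization with constant $1+\eta$ for every countable class of integrable functions (Theorem 2).
3. We show that the slack $\eta$ is necessary, and that the characterization does not extend to exact minimizers (Section 4).

## 2 Background

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathcal D$ on a space $\mathcal Z$. We write $Pf$ for the mean of $f$ under $\mathcal D$ and $P_nf$ for its mean over $S$. The $\sigma_i$ are independent uniform signs. The positive and negative parts of $w$ are $w^+$ and $w^-$, so $w=w^+-w^-$. The letters $C$ and $c$ denote universal positive constants that may change between occurrences.

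Let $\mathcal H$ be a countable hypothesis class with integrable losses $\ell(h,\cdot)$, true risk $L_{\mathcal D}$ and empirical risk $L_S$. Let $h^*\in\mathcal H$ minimize the true risk. The true and empirical excess risks are
$$\mathcal E_{\mathcal D}(h)=L_{\mathcal D}(h)-L_{\mathcal D}(h^*),\qquad \mathcal E_S(h)=L_S(h)-L_S(h^*).$$

**Definition 1 (Approximate ERM Sample Complexity).** The number $m^{\rm ERM}(\epsilon,\alpha,\delta)$ is the least positive sample size from which onward the following holds with probability at least $1-\delta$:
$$\mathcal E_S(h)\ge\alpha\,\mathcal E_{\mathcal D}(h)\quad\text{for all }h\text{ with }\mathcal E_{\mathcal D}(h)\ge\epsilon. \tag{1}$$

Event (1) has an equivalent algorithmic form. For every $r\ge\epsilon$ and every subclass containing $h^*$, minimizing the empirical risk over the subclass with error less than $\alpha r$ gives excess risk less than $r$. To recover (1) from this statement, use the subclass $\{h,h^*\}$ and $r=\mathcal E_{\mathcal D}(h)$. For a realizable problem with nonnegative loss, it suffices to consider $\mathcal H$ itself.

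**Definition 2 (One-sided Generalization Gap).** For a countable class $\mathcal F$ of integrable functions,
$$\Gamma_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}(Pf-P_nf).$$

By Jensen's inequality, $\Gamma_n$ is nonnegative and nonincreasing in $n$, and $n\Gamma_n$ is nondecreasing.

**Definition 3 (Minorant Rademacher Complexity).** Let $g=(g_f)_{f\in\mathcal F}$ range over families of integrable functions with $g_f\le f$. These do not depend on the sample. Define
$$\mathcal R_N(\mathcal F)=\inf_g\ \mathbb E\sup_{f\in\mathcal F}\Big[Pf-Pg_f+\frac2N\sum_{i=1}^N\sigma_i\big(g_f(z_i)-Pf\big)\Big].$$

For ERM we use the normalized excess losses, together with the constant function $1$:
$$\mathcal F_\epsilon=\Big\{\frac{\ell(h,\cdot)-\ell(h^*,\cdot)}{\mathcal E_{\mathcal D}(h)}:\ \mathcal E_{\mathcal D}(h)\ge\epsilon\Big\}\cup\{1\}.$$
Every member of this class has mean $1$.

**Definition 4 (Rademacher Sample Complexity).** The number $m^{\rm Rad}(\epsilon,\alpha)$ is the least $N$ with $\mathcal R_N(\mathcal F_\epsilon)\le1-\alpha$. Equivalently, it is the least $N$ with
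$$\sup_g\ \mathbb E\inf_{f\in\mathcal F_\epsilon}\Big[Pg_f-\frac2N\sum_{i=1}^N\sigma_ig_f(z_i)\Big]\ge\alpha .$$

## 3 Relating ERM and Rademacher Complexity

Our first theorem says that the two sample complexities determine each other. The integer $K(\eta)$ in its statement comes from Theorem 2.

**Theorem 1.** *Assume one of the following.*

- *(a) For every $h$, $\ell(h,\cdot)\ge\ell(h^*,\cdot)$ almost surely. This includes all realizable problems with nonnegative loss. Set $n_0=0$.*
- *(b) The loss takes values in $[0,1]$ and $\epsilon\le1$. Set $n_0=\lceil1/\epsilon\rceil$.*

*Then for all $0<\eta<\alpha<1$ and $0<\delta<1$,*
$$m^{\rm ERM}(\epsilon,\alpha-\eta,\delta)\le \frac{C\log(2/\delta)}{\eta^{2}}\big(m^{\rm Rad}(\epsilon,\alpha)+n_0\big).$$
*Conversely, if $\delta\le c\eta^2$, then*
$$m^{\rm Rad}(\epsilon,\alpha-\eta)\le K(\eta/2)\big(m^{\rm ERM}(\epsilon,\alpha,\delta)+n_0\big).$$

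The factors do not depend on $\mathcal D$, $\mathcal H$, the loss or $\epsilon$. The first inequality follows from standard arguments. The second rests on the following theorem.

**Theorem 2.** *For every $\eta\in(0,1)$ there is an integer $K(\eta)\le\exp(C\eta^{-2}\log(2/\eta))$ with the following property. For every distribution, every countable class $\mathcal F$ of integrable functions, every $n\ge1$ and every $N\ge K(\eta)n$,*
$$\Gamma_N(\mathcal F)\le\mathcal R_N(\mathcal F)\le(1+\eta)\,\Gamma_n(\mathcal F).$$

**Proof Ideas:** Put $t=Pf-f$, so that minorants of $f$ correspond to majorants of $t$. We use the majorant $\max(t,u)$, where $u$ solves a convex program. The function $u$ has negligible fluctuations, and $t$ exceeds it by little on average.

We must show that raising $t$ to $\max(t,u)$ barely increases the gap. To do so we couple a random $f$ with a smaller sample. This sample hits $\{t>u\}$ as well as the large sample does, and it nearly avoids $\{t<u\}$. The dual program supplies a bounded density that nearly vanishes on $\{t<u\}$ and is hard to predict from little information about $f$. We plant points according to this density while keeping the marginal law of the sample exact. The planting proceeds through the dyadic magnitudes of $t-u$, largest first, which keeps the information revealed at each stage under control. Full proofs appear in Appendices A–D.

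### 3.1 Illustrative Examples

#### 3.1.1 Scenario 1: Local Rademacher Complexity

The choice $g_f=f$ gives the usual local Rademacher condition. This choice can fail at every sample size.

Let $\mathcal D$ be uniform on $[0,1]$, let $\epsilon\le1/2$, and put $B=[0,\epsilon]$. Let $h^*$ have zero loss. Let the other losses be $\mathbf 1_{A\cup B}$, where $A$ is a finite union of rational intervals of total length at most $\epsilon$. An arbitrarily short $A$ can pick out the sample points with a given sign. With $g_f=f$, the expectation in Definition 3 is therefore at least $(1-\epsilon)/\epsilon\ge1$ for every $N$.

Now use $\mathbf 1_B/(2\epsilon)$ as the minorant of each normalized loss, and $1/2$ as the minorant of the constant function. The expectation in Definition 4 is then at least $1/2-2/\sqrt{N\epsilon}$. Hence $m^{\rm Rad}(\epsilon,1/4)\le\lceil64/\epsilon\rceil$.

#### 3.1.2 Scenario 2: Heavy-tailed Linear Regression

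Consider noiseless linear regression with squared loss and a design vector $X$ with finite second moments. Event (1) is the restricted eigenvalue inequality
$$\frac1n\sum_i\langle X_i,v\rangle^2\ge\alpha\,\mathbb E\langle X,v\rangle^2$$
for all $v=h-h^*$ with $\mathbb E\langle X,v\rangle^2\ge\epsilon$. The small-ball method proves such inequalities with one particular minorant. By Theorem 1(a), whenever the inequality holds with high probability, some choice of minorants certifies it with constant $\alpha-\eta$ from a constant multiple of the samples. No further moment or small-ball assumption is needed.

#### 3.1.3 Scenario 3: Gaps That Do Not Vanish

On $[0,1]$, let $\mathcal F$ consist of the functions $1-(1-\alpha)\mathbf 1_A$, where $A$ is any finite union of rational intervals. Then $\Gamma_n(\mathcal F)=1-\alpha$ for all $n$, so extra samples cannot absorb a constant factor in the gap. Theorem 2 shows that no such factor arises for any class:
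$$\lim_{N\to\infty}\mathcal R_N(\mathcal F)=\lim_{n\to\infty}\Gamma_n(\mathcal F).$$

## 4 Evaluation of the Bounds

One example answers two questions about the limits of these results. Let $\mathcal D$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$. For $h\in\{\pm1\}^d$, put $t_h(i,b)=bh_i$ and $f_h=1-t_h$. We claim that this class satisfies
$$\mathcal R_N(\mathcal F)\ge1\qquad\text{for }N\le d/2. \tag{2}$$

We use the dual formula of Lemma 3 in Appendix A. Given signed examples $((i_j,b_j),\sigma_j)$, let $s_i=\sum_{j:i_j=i}\sigma_jb_j$. Select $h_i=\operatorname{sign}(s_i)$, breaking ties at random. By symmetry the selected $h$ is uniform, and the signed kernel of this rule is $\beta t_h$, where
$$\beta=\frac{2d}{N}\,\mathbb E|s_1|\ge2(1-1/d)^{N-1}\ge1.$$
Use this rule with probability $1/\beta$, and select an independent uniform $h$ otherwise. The signed kernel becomes $t_h\ge-1$, and its value is $Pt_h^2=1$. This proves (2).

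**Q1.** *Can the slack $\eta$ be removed?*

No. In the example, $\Gamma_2(\mathcal F)=1-1/(2d)$. For $\eta=1/(2d)$ we have $(1+\eta)\Gamma_2(\mathcal F)<1$. By (2), any admissible $K(\eta)$ exceeds $1/(8\eta)$.

**Q2.** *Does the characterization extend to exact ERM?*

No. Take the binary losses $f_h/2$ and add a hypothesis $h^*$ with zero loss. Exact ERM returns $h^*$ as soon as the sample contains both $(i,1)$ and $(i,-1)$ for some $i$. With probability $0.99$ this takes $O(\sqrt d)$ samples. In contrast, (2) gives $m^{\rm Rad}(1/2,\alpha)>d/2$ for every $\alpha>0$. The tolerance in Definition 1 is therefore essential.

## 5 Related Work

### 5.1 ERM Learning

The closest earlier result is that of Vapnik and Chervonenkis [22], to whom the use of minorants in a necessary condition is due. For bounded losses, they characterize one-sided uniform convergence by the existence of minorants with nearby means and small entropy per sample. Their theorem gives no sample complexity.

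Local [2, 11] and offset [14] Rademacher complexities and the small-ball method [12, 17] give sufficient sample sizes. Bartlett and Mendelson [1] and Chatterjee [6] bound the risk of exact minimizers from both sides under structural assumptions, in terms of the localized process itself. Fu et al. [7] give worst-case bounds for restricted eigenvalues through the VC dimension of threshold sets. Theorem 1 instead gives a converse for each individual distribution and class.

### 5.2 Two-sided Uniform Convergence

Desymmetrization shows that Rademacher complexity matches the *two-sided* gap up to constant factors [5]. That gap can be much larger than the one-sided gap. Nagarajan and Kolter [18] exhibit learners for which every two-sided bound is nearly vacuous. Negrea et al. [19] recover useful bounds in such examples through surrogate predictors. Theorem 2 shows that suitable surrogate losses always exist for the one-sided gap.

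### 5.3 Suprema of Random Processes

We use the Bernoulli theorem of Bednorz and Latała [3]. Lemma 4 adapts the decomposition arguments of Bednorz and Martynek [4] and Talagrand [21] to a one-sided hypothesis. It loses a universal constant, and we use it only as an initial estimate.

The sharp constant comes from Lemma 5, whose ingredients have precedents. Optimizing over couplings with a fixed prior goes back to Fernique, and chopping maps are due to Talagrand [21]. Liu and Zadik [15] take a Bayesian approach to the Bernoulli theorem. Lemma 7 follows the information-theoretic bounds of [20, 23], and we use a sequential coupling in the style of Marton [16]. Combining duality with a pigeonhole argument over scales is familiar from regularity and transference theorems [8].

## 6 Conclusion and Future Work

We showed that minorization followed by symmetrization determines the sample complexity of approximate ERM for each fixed distribution. Two questions remain. The best $K(\eta)$ lies between order $1/\eta$ and $\exp(O(\eta^{-2}\log(2/\eta)))$, and we do not know whether it is polynomial. Also, our minorants depend on the distribution, and it would be useful to identify classes for which they can be computed from data.

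## A Proof of Main Theorems

Put $t_f=Pf-f$ and $U_f=f-g_f\ge0$. After negating the signs, Definition 3 reads
$$\mathcal R_N(\mathcal F)=\inf_{U\ge0}\Psi(U),\qquad \Psi(U)=\mathbb E\sup_f\Big[PU_f+\frac2N\sum_i\sigma_i(t_f+U_f)(z_i)\Big]. \tag{3}$$
Subtracting one fixed member from every function in $\mathcal F$ changes neither $\Psi$ nor $\Gamma_n$. For Theorem 2 we may therefore assume that some $t_f$ is zero.

### A.1 Couplings and Three Lemmas

Appendix D reduces the upper bound in Theorem 2 to finite $\mathcal F$ and finite $\mathcal Z$, with all masses $P(z)$ positive. We make these assumptions here and in Appendices B and C. We abbreviate $\Gamma=\Gamma_n(\mathcal F)$.

Let $\tau$ be a random element of $\mathcal F$ with law $\mu$. An *array* is a family $v=(v_f(z))$ indexed by $f\in\operatorname{supp}\mu$ and $z\in\mathcal Z$. Write
$$\langle k,v\rangle=\mathbb E\,P(k_\tau v_\tau),\qquad \|v\|=\langle1,|v|\rangle .$$

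A *Poisson sample of rate $m$* consists of independent counts $\Pi(z)\sim\mathrm{Poisson}(mP(z))$. We write $\Pi v_f=\sum_z\Pi(z)v_f(z)$. A coupling of $\tau$ with $\Pi$ has the *kernel*
$$\rho_f(z)=\frac{\mathbb E[\Pi(z)\mid\tau=f]}{mP(z)}.$$
Let $\mathcal A_m$ be the set of these kernels for the fixed law $\mu$. It is convex and compact, consists of nonnegative arrays, and contains $1$. Random thinning shows that $\mathcal A_{m'}\subseteq\mathcal A_m$ for $m'\ge m$. Define
$$V_m(v)=\max_{\rho\in\mathcal A_m}\langle\rho,v\rangle,\qquad G_m(v)=V_m(v)-\langle1,v\rangle,\qquad W_m(v)=G_m(v)+G_m(-v).$$
All three are subadditive in $v$ and nonincreasing in $m$. Moreover $G_m\ge0$, and $W_m$ is the support function of $\mathcal A_m-\mathcal A_m$.

Given its total count $\nu$, a Poisson sample is an i.i.d. sample. Since $\nu\Gamma_\nu\le(\nu+n)\Gamma$,
$$V_m(t)=G_m(t)\le(1+n/m)\,\Gamma. \tag{4}$$

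A *selection rule* chooses $\tau\in\mathcal F$ as a randomized function of $(z_i,\sigma_i)_{i\le N}$. Its *signed kernel* is
$$\kappa_f(z)=\frac{2}{NP(z)}\,\mathbb E\Big[\sum_i\sigma_i\mathbf 1\{z_i=z\}\,\Big|\,\tau=f\Big].$$

**Lemma 3 (Duality).** *$\mathcal R_N(\mathcal F)$ is the maximum of $\langle\kappa,t\rangle$ over selection rules with $\kappa\ge-1$. Here $\mu$ is the law of the selected function.*

*Proof.* By (3), $\Psi(U)$ is the maximum over rules of $\langle\kappa,t\rangle+\langle1+\kappa,U\rangle$. This expression is affine in $U$ and affine in the rule, and the rules form a compact convex set. The minimax theorem [9] lets us exchange the infimum and the maximum. The infimum over $U\ge0$ is $\langle\kappa,t\rangle$ if $\kappa\ge-1$, and $-\infty$ otherwise. ∎

The next two lemmas are proved in Appendices C and B, respectively.

**Lemma 4 (Initial Decomposition).** *There are functions $u_f$ with $P|t_f-u_f|\le C\Gamma$ such that, for a Poisson sample of any rate $m\ge n$,*
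$$\mathbb E\max_f|\Pi u_f/m-Pu_f|\le C\Gamma\sqrt{n/m}.$$

**Lemma 5 (Planting).** *Let $\Lambda\ge2$ be an integer and let $R=2^{19}\Lambda^{10}$. Suppose that $\psi\in\Lambda(\mathcal A_{Rm}-\mathcal A_{Rm})$ and $0\le1+\psi\le\Lambda$. Then every array $w$ satisfies*
$$V_m(w)\ge\langle1+\psi,w\rangle-\|w\|/\Lambda, \tag{5}$$
$$V_m(w)\ge V_{Rm}(w^+)-\langle1+\psi,w^-\rangle-\|w\|/\Lambda. \tag{6}$$

### A.2 Proof of Theorem 2

The lower bound is ordinary symmetrization and needs no finiteness assumption. Put $v=t+U\ge t$. With an independent sample $(z_i')$,
$$\Gamma_N\le\mathbb E\sup_fP_Nv_f\le\mathbb E\sup_f\Big[Pv_f+\frac1N\sum_i\sigma_i\big(v_f(z_i)-v_f(z_i')\big)\Big]\le\Psi(U).$$

For the upper bound, fix an integer $M\ge2$. Set
$$\Lambda=M^2,\qquad R=2^{19}\Lambda^{10},\qquad m_0=\Lambda^2n,$$
and let $N\ge2R^{M^2}m_0$. Take an optimal rule in Lemma 3. Let $\kappa$ be its signed kernel and $\mu$ the law of its output.

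**Step 1: choosing a scale.** Define
$$\Phi(m)=\min_u\Big\{\|(t-u)^-\|+M\|(t-u)^+\|+\Lambda W_m(u)\Big\}.$$
The minimum is attained because the objective is at least $\|t-u\|$. It is a finite infimal convolution of two support functions, so
$$\Phi(m)=\max\big\{\langle\psi,t\rangle:\ -1\le\psi\le M,\ \ \psi\in\Lambda(\mathcal A_m-\mathcal A_m)\big\}.$$
The function $\Phi$ is nonnegative and nonincreasing. Lemma 4 gives $\Phi(m_0)\le C_1M\Gamma$ for a universal $C_1$. Put $\gamma=C_1\Gamma/M$. By the pigeonhole principle, some $m=R^im_0$ with $0\le i<M^2$ satisfies
$$\Phi(m)-\Phi(Rm)\le\gamma.$$

Let $u$ be a minimizer at rate $m$, let $\psi$ be a maximizer at rate $Rm$, and put $w=t-u$. Then
$$W_m(u)\le\Phi(m)/\Lambda\le\gamma. \tag{7}$$
Since $\langle\psi,u\rangle\le\Lambda W_m(u)$, the choice of $m$ also gives
$$\langle1+\psi,w^-\rangle+\langle M-\psi,w^+\rangle=\|w^-\|+M\|w^+\|-\langle\psi,w\rangle\le\gamma. \tag{8}$$
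Both terms on the left are nonnegative. Lemma 5 applies to $\psi$ because $M+1\le\Lambda$.

**Step 2: the positive part is small.** By (8), (5), (7) and (4),
$$\|w^-\|+M\|w^+\|-\gamma-\|w\|/\Lambda\le G_m(w)\le G_m(t)+G_m(-u)\le2\Gamma+\gamma.$$
Hence $\|w^-\|+M\|w^+\|\le4\Gamma+4\gamma$. In particular,
$$\|w\|\le C\Gamma,\qquad\|w^+\|\le C\Gamma/M. \tag{9}$$

**Step 3: the majorant.** Let $v=u+w^+=\max(t,u)$. By (6), (8) and (9),
$$V_{Rm}(w^+)\le V_m(w)+C\Gamma/M\le V_m(t)+V_m(-u)+C\Gamma/M.$$
We have $N/2\ge Rm$ and $V_m(u)+V_m(-u)=W_m(u)$. Using (4) and (7),
$$V_{N/2}(v)\le V_m(u)+V_{Rm}(w^+)\le(1+C/M)\Gamma. \tag{10}$$
Kernels are nonnegative, so $G_{N/2}(-w^+)\le\|w^+\|$. Therefore
$$G_{N/2}(-v)\le G_m(-u)+\|w^+\|\le C\Gamma/M. \tag{11}$$

**Step 4: returning to the selection rule.** Permute the $N$ signed examples uniformly at random. Extend the sequence with fresh signed examples, independent of everything else. Keep the first $\nu$ terms, where $\nu\sim\mathrm{Poisson}(N)$ is also independent.

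The kept examples of each sign form a Poisson sample of rate $N/2$. Their kernels $\rho,\rho'\in\mathcal A_{N/2}$ satisfy
$$\rho-\rho'=\beta\kappa,\qquad\beta=\mathbb E\min(\nu,N)/N\in[1-N^{-1/2},1].$$
In particular $1+\rho-\rho'\ge0$. Since $t\le v$ and $\langle1,t\rangle=0$, (10) and (11) give
$$\beta\,\mathcal R_N(\mathcal F)=\langle1+\rho-\rho',t\rangle\le\langle1+\rho-\rho',v\rangle\le V_{N/2}(v)+G_{N/2}(-v)\le(1+C/M)\Gamma.$$
We have $\beta\ge1-1/M$. Taking $M=\lceil C/\eta\rceil$ and $K(\eta)=2R^{M^2}\Lambda^2$ completes the proof. ∎

### A.3 Proof of Theorem 1

Let $Z_n=\sup_{f\in\mathcal F_\epsilon}(1-P_nf)$. Then $Z_n\ge0$ and $\mathbb EZ_n=\Gamma_n(\mathcal F_\epsilon)$. Event (1) is the event $\{Z_n\le1-\alpha\}$.

For case (b) we use two standard facts [5, Chapters 11 and 12]. Suppose $|1-f|\le b$ and $\operatorname{Var}f\le s^2$ for all $f$, and put $a=s^2+2b\,\mathbb EZ_n$. Then $\operatorname{Var}Z_n\le a/n$. Moreover, Bousquet's inequality states that
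$$\mathbb P\Big(Z_n>\mathbb EZ_n+\sqrt{2ax/n}+bx/(3n)\Big)\le e^{-x}.$$
In case (b) we can take $b=2/\epsilon$.

We also need a bound on the variances in that case. Let $n\ge1/\epsilon$, $Y=1-P_nf$ and $v=\mathbb EY^2$. Then $\mathbb EY^4\le3v^2+4v$. Hölder's inequality gives $v^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$, and $\mathbb E|Y|=2\,\mathbb EY^+$. Hence
$$\sqrt v\le\max(2,\,4\,\mathbb EY^+). \tag{12}$$

**First inequality.** Let $N=m^{\rm Rad}(\epsilon,\alpha)+n_0$ and $n\ge CN\eta^{-2}\log(2/\delta)$. By Theorem 2 and monotonicity, $\mathbb EZ_n\le\mathbb EZ_N\le1-\alpha$.

In case (a), form $k=\lfloor n/N\rfloor$ disjoint blocks of size $N$. All functions are nonnegative, so $1-Z_n$ is at least $k/(k+1)$ times the average of $k$ independent copies of $1-Z_N\in[0,1]$. Hoeffding's inequality gives $1-Z_n\ge\alpha-\eta$ with probability at least $1-\delta$.

In case (b), (12) at sample size $N$ lets us take $s^2=16N$. Also $b\le2N$. Bousquet's inequality gives the same conclusion.

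**Second inequality.** Let $n=m^{\rm ERM}(\epsilon,\alpha,\delta)+n_0$. We first show that $\mathbb EZ_n^2\le C$. In case (a) this holds because $Z_n\le1$.

In case (b), each $Y$ satisfies $\mathbb EY^+\le1+\sqrt{\delta v}$. For $\delta\le1/64$, (12) gives $v\le64$. Thus $\operatorname{Var}Z_n\le64+4\,\mathbb EZ_n$. A median of $Z_n$ is at most $1$, so $\mathbb EZ_n\le1+\sqrt{64+4\,\mathbb EZ_n}$. This bounds both the mean and the variance.

For $\delta\le c\eta^2$ it follows that
$$\mathbb EZ_n\le1-\alpha+\sqrt{\delta\,\mathbb EZ_n^2}\le1-\alpha+\eta/2\le1.$$
Theorem 2 now gives $\mathcal R_N(\mathcal F_\epsilon)\le1-\alpha+\eta$ for $N=K(\eta/2)n$. ∎

## B The Planting Lemma

We need two preliminary lemmas. The first lets us serve different layers of $w$ with independent samples.

**Lemma 6 (Chopping).** *Let $\chi_1,\dots,\chi_J$ be nondecreasing functions with $\sum_j\chi_j(w)=w$. For any coupling of $\tau$ with mutually independent Poisson samples $\Pi_1,\dots,\Pi_J$ of rate $m$,*
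$$V_m(w)\ge\frac1m\,\mathbb E\sum_j\Pi_j\chi_j(w_\tau).$$

*Proof.* Fix $z$, numbers $a_f$, and nondecreasing functions $\chi,\chi'$. Put $x_f=\chi(w_f(z))$, $y_f=\chi'(w_f(z))$ and $F(x)=\max_f(a_f+x_f)$. We claim that
$$F(x)+F(y)\le F(x+y)+F(0).$$
Let $f$ and $f'$ attain the two maxima on the left. If $w_f(z)\ge w_{f'}(z)$, then $y_{f'}\le y_f$, so the left side is at most $(a_f+x_f+y_f)+a_{f'}$. The other case is symmetric.

For independent Bernoulli($p$) bits $\xi,\xi'$, the claim gives
$$\mathbb EF(\xi(x+y))-\mathbb EF(\xi x+\xi'y)=p(1-p)\big[F(x+y)+F(0)-F(x)-F(y)\big]\ge0.$$
Apply this repeatedly to the bits that make up binomial counts, absorbing all other terms into $a_f$. Passing to the Poisson limit yields, for every $a$,
$$\mathbb E\max_f\Big(a_f+\frac{\Pi w_f}m\Big)\ge\mathbb E\max_f\Big(a_f+\frac1m\sum_j\Pi_j\chi_j(w_f)\Big)\ge\mathbb Ea_\tau+\frac1m\,\mathbb E\sum_j\Pi_j\chi_j(w_\tau).$$
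Kantorovich duality [10] states that $V_m(w)=\inf_a\{\mathbb E\max_f(a_f+\Pi w_f/m)-\mathbb Ea_\tau\}$. The lemma follows. ∎

The second lemma says that $\psi$ is hard to predict. We write $I$ for mutual information and $\mathrm{kl}$ for the relative entropy of two Bernoulli laws.

**Lemma 7 (Unpredictability).** *Let $\psi\in\Lambda(\mathcal A_{m'}-\mathcal A_{m'})$ with $|\psi|\le\Lambda$. Let $Y$ be a finite-valued variable jointly distributed with $\tau$, and put $e_Y(z)=\mathbb E[\psi_\tau(z)\mid Y]$. Then*
$$\mathbb E\,Pe_Y^2\le16\Lambda^2\,I(\tau;Y)/m'.$$

*Proof.* Let $Q=\mathbb E\,Pe_Y^2$. Realize any $\rho\in\mathcal A_{m'}$ by a Poisson sample $\Pi$ that is conditionally independent of $Y$ given $\tau$. For $s=\pm1/(4\Lambda)$, put
$$F(y,\Pi)=s(\Pi e_y-m'Pe_y)-s^2m'Pe_y^2.$$
Since $\exp(x)-1-x\le x^2$ on $[-1,1]$, we have $\mathbb E\exp F(y,\Pi)\le1$ for each fixed $y$. The variational formula for relative entropy gives $\mathbb EF(Y,\Pi)\le I(Y;\Pi)\le I(\tau;Y)$. That is,
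$$\big|\mathbb E\,P\big(e_Y(\rho_\tau-1)\big)\big|\le\frac{4\Lambda I(\tau;Y)}{m'}+\frac Q{4\Lambda}.$$
Write $\psi=\Lambda(\rho-\rho')$. Then $Q=\mathbb E\,P(e_Y\psi_\tau)\le8\Lambda^2I(\tau;Y)/m'+Q/2$. ∎

### B.1 Proof of Inequality (5)

**Layers.** We may assume $w\ne0$. Let $\theta_j=2^{-j}\max|w|$. Choose $J$ so that $\theta_J$ is below every nonzero value of $|w|$. Write $[x]_\theta$ for $x$ clipped to $[-\theta,\theta]$, and define
$$w^j=[w]_{\theta_{j-1}}-[w]_{\theta_j}\quad(1\le j<J),\qquad w^J=[w]_{\theta_{J-1}}.$$
Each $w^j$ is a nondecreasing function of $w$. Also $\sum_jw^j=w$, $\sum_j|w^j|=|w|$ and $|w^j|\le2\theta_j\mathbf 1\{|w|>\theta_j\}$.

Put $s_j=\sum_{i=1}^j\|\mathbf 1\{|w|>\theta_i\}\|$. Summing two geometric series gives
$$\sum_j\theta_js_j\le4\|w\|. \tag{13}$$

**Construction.** Let $\phi=1+\psi$ and $\zeta=1/(8\Lambda^2)$. Take an integer $q\ge2\Lambda m$. We process the layers in the order $j=1,\dots,J$. In each layer we generate $q$ bits for each $z$, one bit at a time.

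Consider a bit $\xi$ for layer $j$ and point $z$. Let $\mathcal G$ denote all earlier bits, and put
$$p=mP(z)/q,\qquad\bar\psi=\mathbb E[\psi_\tau(z)\mid\mathcal G],\qquad A=\{|w_\tau(z)|>\theta_j\}.$$
Define a multiplier $\lambda$ as follows.

- If $|\bar\psi|>\zeta$, set $\lambda=1$.
- Otherwise set $\lambda=\phi_\tau(z)/(1+\bar\psi)$ on $A$. On $A^c$, let $\lambda$ be the conditional mean of this ratio given $\mathcal G$ and $A^c$.

Then $0\le\lambda\le2\Lambda$ and $\mathbb E[\lambda\mid\mathcal G]=1$. Given $\tau$ and $\mathcal G$, let $\xi=1$ with probability $p\lambda$. Given $\mathcal G$ alone, $\xi$ is Bernoulli($p$). The bits are therefore mutually independent.

**Information.** Given $\mathcal G$, the multiplier has mean $1$ and is constant on $A^c$. Hence
$$\mathbb E|\lambda-1|\le2\,\mathbb E\big[|\lambda-1|\mathbf 1_A\big]\le4\Lambda\,\mathbb P(A).$$
It follows that
$$I(\tau;\xi\mid\mathcal G)=\mathbb E\,\mathrm{kl}(p\lambda,p)\le2p\,\mathbb E(\lambda-1)^2\le16\Lambda^2p\,\mathbb P(A).$$
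Let $Y_j$ consist of all bits in the first $j$ layers. The chain rule gives
$$I(\tau;Y_j)\le16\Lambda^2ms_j. \tag{14}$$

**Value.** We have $\mathbb E[\xi w^j_\tau(z)]=p\,\mathbb E[\lambda w^j_\tau(z)]$. Since $w^j_\tau(z)$ vanishes outside $A$,
$$|\lambda-\phi_\tau(z)|\,|w^j_\tau(z)|\le2\Lambda\zeta\,|w^j_\tau(z)|+2\Lambda\theta_j\,\bar\psi^2/\zeta^2.$$
The earlier bits $\mathcal G$ are part of $Y_j$. By Jensen's inequality, $\mathbb E\bar\psi^2\le\mathbb E\big(\mathbb E[\psi_\tau(z)\mid Y_j]\big)^2$. Sum over all bits and apply Lemma 7 with $m'=Rm$, followed by (14) and (13):
$$\frac1m\sum_{\text{bits}}\mathbb E[\xi w_\tau^j(z)]\ge\langle\phi,w\rangle-\Big(2\Lambda\zeta+\frac{2048\Lambda^5}{\zeta^2R}\Big)\|w\|=\langle\phi,w\rangle-\frac{\|w\|}{2\Lambda}. \tag{15}$$

For each pair $(j,z)$, the sum of the $q$ bits is binomial with mean $mP(z)$. Using independent extra randomness, convert each sum into a Poisson variable with the same mean, with expected absolute change tending to zero as $q\to\infty$. This preserves mutual independence. Lemma 6 and the limit $q\to\infty$ give (5). ∎

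### B.2 Proof of Inequality (6)

Run the construction above for the array $-w^-$. Write its layers as $-y^j$, so that $0\le y^j\le2\theta_j$. (If $w^-=0$, then (6) follows from monotonicity in the rate.)

Take a Poisson sample of rate $Rm$ that attains $V_{Rm}(w^+)$ and is conditionally independent of the bits given $\tau$. Color its points independently and uniformly with $R$ colors. Let $\Pi$ be the first color class. It has rate $m$, and
$$\mathbb E\,\Pi w_\tau^+/m=V_{Rm}(w^+). \tag{16}$$
The color classes are independent, and each has the same joint law with $Y_j$. Mutual information is superadditive over independent variables. Together with data processing and (14), this gives
$$I(Y_j;\Pi)\le I(Y_j;\tau)/R\le16\Lambda^2ms_j/R. \tag{17}$$

We now modify the bits to make them exactly independent of $\Pi$. For a bit $\xi$ with earlier original bits $\mathcal G$, put $p'=\mathbb P(\xi=1\mid\mathcal G,\Pi)$. Define $\xi'$ from $\xi$ using a fresh uniform random number:

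- If $p'\ge p$, keep a $1$ with probability $p/p'$, and leave a $0$ unchanged.
- If $p'<p$, turn a $0$ into a $1$ with probability $(p-p')/(1-p')$, and leave a $1$ unchanged.

Given $\Pi$, $\mathcal G$ and the earlier random numbers, $\xi'$ is Bernoulli($p$). The modified bits are thus mutually independent and independent of $\Pi$.

Only inserted ones can lower the value. For $p'\le p$ we have $\mathrm{kl}(p',p)\ge(p-p')^2/(2p)$. Hence $(p-p')^+\le\zeta p+2\,\mathrm{kl}(p',p)/\zeta$, and
$$\mathbb E\big[(\xi'-\xi)y^j_\tau(z)\big]\le2\,\mathbb E\big[(p-p')^+y^j_\tau(z)\big]\le2\zeta p\,\mathbb Ey_\tau^j(z)+\frac{8\theta_j}\zeta\,\mathbb E\,\mathrm{kl}(p',p).$$
By the chain rule, the sum of $\mathbb E\,\mathrm{kl}(p',p)$ over the first $j$ layers equals $I(Y_j;\Pi)$. By (17) and (13), the modification lowers the left side of (15) by at most
$$\Big(2\zeta+\frac{512\Lambda^2}{\zeta R}\Big)\|w^-\|\le\frac{\|w^-\|}{2\Lambda}.$$

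Convert the modified bits to Poisson samples as before. The arrays $w^+,-y^1,\dots,-y^J$ are nondecreasing functions of $w$, and they sum to $w$. Lemma 6, (15) and (16) give (6). ∎

## C The Initial Decomposition

We use the Bernoulli theorem in its chaining form.

**Theorem 8 (Bednorz and Latała [3]; see also [21]).** *Let $\mathcal Y\subset\mathbb R^n$ be finite and let $b=\mathbb E\max_{y\in\mathcal Y}\sigma\cdot y$. There are sets $\mathcal Y_k\subset\mathbb R^n$ with $|\mathcal Y_k|\le2^{2^k}$ such that each $y\in\mathcal Y$ splits as $y=y'+y''$ with*
$$\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(y',\mathcal Y_k)+\|y''\|_1\le Cb.$$

*Proof of Lemma 4.* Put $B=n\Gamma$. We drop the index $f$ and let $t$ range over the finite class of centered functions $t_f$, which contains $0$. If $B=0$, every $t$ vanishes, so assume $B>0$.

Let $Q=P\otimes P$ and $\tilde t(z,z')=t(z)-t(z')$. For a function $v$ on pairs and a vector $y\in\mathbb R^n$, define
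$$\Delta_\theta(v)=n\,Q\min(v^2/\theta^2,1),\qquad\hat\Delta_\theta(y)=\sum_i\min(y_i^2/\theta^2,1).$$
Both are nonincreasing in $\theta$, and their square roots satisfy the triangle inequality.

**Step 1: empirical covers.** Draw $n$ independent pairs $(z_i,z_i')$. Put
$$y_t=(\tilde t(z_i,z_i'))_{i\le n},\qquad c_t=\sum_i\big(t(z_i)+t(z_i')\big),\qquad X=\mathbb E_\sigma\max_t(c_t+\sigma\cdot y_t).$$
The expression $c_t+\sigma\cdot y_t$ is twice the sum of $t$ over one randomly chosen point from each pair. Hence $\mathbb EX=2B$. Also $X\ge c_t^+$, so $\mathbb Ec_t^-=\mathbb Ec_t^+\le2B$. By Markov's inequality, the event
$$\Omega_t=\{X\le8B,\ c_t\ge-8B\}$$
has probability at least $1/2$.

For each outcome, apply Theorem 8 to the vectors $y_t$ for which $\Omega_t$ occurs, if there are any. This set has $b\le16B$. On $\Omega_t$ define
$$r_k(t)=2^{-k/2}\operatorname{dist}_2(y_t',\mathcal Y_k)+\inf\{\theta>0:\hat\Delta_\theta(y_t'')\le2^k\}.$$
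We have $\int_0^\infty\hat\Delta_\theta(y)\,d\theta=2\|y\|_1$ and $\sum_{k\ge0}2^k\mathbf 1\{x>2^k\}\le2x$ for $x\ge0$. Therefore $\sum_k2^kr_k(t)\le CB$.

Say that $t$ is *$(k,\theta)$-covered* if $\Omega_t$ occurs and $\hat\Delta_\theta(y_t-y)\le4\cdot2^k$ for some $y\in\mathcal Y_k$. On $\Omega_t$ this holds whenever $\theta\ge r_k(t)$.

Put $a_k(t)=4\,\mathbb E[r_k(t)\mathbf 1_{\Omega_t}]$. For every positive $\theta\ge a_k(t)$, Markov's inequality shows that $t$ is $(k,\theta)$-covered with probability at least $1/4$. Moreover $\sum_k2^ka_k(t)\le D$, where $D=C_2B$ for a universal $C_2\ge8$.

**Step 2: population covers.** Fix $k$ and $\theta>0$, and let $q=16\cdot2^{2^k}$. Suppose that $q$ functions with $a_k(t)\le\theta$ satisfy $\Delta_\theta(\tilde s-\tilde t)>64\cdot2^k$ pairwise.

A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. So each pair has $\hat\Delta_\theta(y_s-y_t)\le16\cdot2^k$ with probability at most $e^{-16\cdot2^k}$. With probability at least $7/8$ this happens for no pair. In that case each point of $\mathcal Y_k$ covers at most one of the $q$ functions. The expected number of covered functions is therefore at most $2^{2^k}+q/8=3q/16$. Step 1 shows that it is at least $q/4$, a contradiction.

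A maximal separated subset of $\{t:a_k(t)\le\theta\}$ thus has fewer than $q$ elements. Every $t$ in this set has a center $s$ in the subset with $\Delta_\theta(\tilde t-\tilde s)\le64\cdot2^k$.

**Step 3: large values.** Fix $t$ and let $\xi_i=\tilde t(z_i,z_i')$. These variables are symmetric, and $\mathbb E|\sum_i\xi_i|\le4B$. Khintchine's inequality gives $\mathbb E(\sum_i\xi_i^2)^{1/2}\le D$. With the convention $0/0=0$,
$$\Big(\sum_i\xi_i^2\Big)^{1/2}\ge\sum_i\frac{\xi_i^2}{|\xi_i|+(\sum_{j\ne i}\xi_j^2)^{1/2}}.$$
Independence and Jensen's inequality yield $nQ[\tilde t^2/(|\tilde t|+D)]\le D$. Consequently,
$$\Delta_D(\tilde t)\le2,\qquad nQ\big[|\tilde t|\mathbf 1\{|\tilde t|>D\}\big]\le2D. \tag{18}$$

**Step 4: a stopped chain.** Let $\theta_k=\theta_k(t)$ be the least element of $\{2^{-i}D:0\le i\le2k\}$ that is at least $\sup_{l\ge k}a_l(t)$. Then $\theta_0=D$, the sequence is nonincreasing, and $\theta_k\le4^{-k}D+2\sum_{l\ge k}a_l(t)$. With $\Theta_k=\sum_{l\ge k}\theta_l$, this gives
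$$\sum_k2^k\theta_k\le6D,\qquad\sum_k2^k\Theta_k\le12D.$$

Set $\pi_0=0$. For $k\ge1$, let $\pi_k=\tilde s$, where $s$ is the center of $t$ from Step 2 at $(k,\theta_k)$. Once $k\ge1$ and $2^{2^k}\ge|\mathcal F|$, use $\pi_k=\tilde t$ instead. For all $k$,
$$\Delta_{\theta_k}(\tilde t-\pi_k)\le64\cdot2^k,\qquad\text{and hence}\qquad\Delta_{\theta_{k-1}}(\pi_k-\pi_{k-1})\le256\cdot2^k\quad(k\ge1).$$
As $t$ varies, the sequence $(\pi_l,\theta_l)_{l\le k}$ takes at most $e^{C2^k}$ values.

Let $A_k$ be the set of pairs on which $|\pi_l-\pi_{l-1}|\le\theta_{l-1}$ for all $1\le l\le k$. Then $nQ(A_k^c)\le512\cdot2^k$. Define
$$v_t=\sum_{k\ge1}(\pi_k-\pi_{k-1})\mathbf 1_{A_k},\qquad u_t(z)=\mathbb E_{z'}v_t(z,z').$$

On $A_k$ we have $|v_t-\pi_k|\le\Theta_k$. Hence $nQ(|\tilde t-v_t|>2\Theta_k)\le576\cdot2^k$. Summing over the ranges $(2\Theta_{k+1},2\Theta_k]$ shows that the set $\{|\tilde t-v_t|\le2\Theta_0\}$ contributes at most $CD$ to $nQ|\tilde t-v_t|$.

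Everywhere $|v_t|\le\Theta_0$. On the complementary set we therefore have $|\tilde t|>D$ and $|\tilde t-v_t|\le2|\tilde t|$. By (18), this set contributes at most $4D$. Since $t(z)=\mathbb E_{z'}\tilde t(z,z')$,
$$P|t-u_t|\le Q|\tilde t-v_t|\le C\Gamma.$$

**Step 5: fluctuations.** Write $u_t=\sum_{k\ge1}\theta_{k-1}e_{t,k}$, where $e_{t,k}$ is the $k$-th summand of $v_t$, divided by $\theta_{k-1}$ and averaged over $z'$. Then $|e_{t,k}|\le1$ and $Pe_{t,k}^2\le256\cdot2^k/n$. For each $k$ there are at most $e^{C2^k}$ such functions.

For $m\ge n$ and $x\ge1$, Bernstein's inequality for Poisson sums gives
$$\mathbb P\Big(|\Pi e_{t,k}-mPe_{t,k}|>Cx\,2^k\sqrt{m/n}\Big)\le2\exp(-x2^k).$$
A union bound over $k$ and these functions, followed by integration over $x$, gives
$$\mathbb E\sup_{t,k}2^{-k}|\Pi e_{t,k}-mPe_{t,k}|\le C\sqrt{m/n}.$$
Multiply by $\sum_{k\ge1}2^k\theta_{k-1}\le12D$ and divide by $m$. Since $D=C_2n\Gamma$, the lemma follows. ∎

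## D Reduction to Finite Classes and Domains

Suppose the upper bound in Theorem 2 holds for finite classes on finite domains.

**General domains.** Let $\mathcal F$ be finite and let $\gamma>0$. Choose a finite partition of $\mathcal Z$ into cells of positive mass such that the conditional expectations $t_f'$ satisfy $P|t_f-t'_f|\le\gamma$. Replacing $t$ by $t'$ changes $\Gamma_n$ by at most $|\mathcal F|\gamma$. For every $U\ge0$, it changes $\Psi(U)$ in (3) by at most $2|\mathcal F|\gamma$. Apply the finite case to $t'$ and let $\gamma\to0$.

**Countable classes.** Enumerate $\mathcal F=\{f_1,f_2,\dots\}$ and assume that $b=(1+\eta)\Gamma_n(\mathcal F)$ is finite. Let $\Psi_k$ be the functional in (3) restricted to the first $k$ functions. It is convex in $U$ and nondecreasing in $k$.

Choose $U^k\ge0$ with $\Psi_k(U^k)\le b+1/k$, and set $U^k_{f_j}=0$ for $j>k$. Then $PU_f^k\le b+1$ for all $f$. By Komlós's theorem [13], every $L^1$-bounded sequence has convex combinations of its tails that converge almost everywhere. Apply this on $\mathcal F\times\mathcal Z$, giving $f_j$ weight $2^{-j}$. Convexity preserves the bounds on $\Psi_k$, so we may assume $U_f^k\to U_f\ge0$ almost surely for every $f$. Fatou's lemma gives $PU_f\le\liminf_kPU_f^k$.

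Fix $j$ and $\gamma>0$. Let $B_k$ be the event that $|U^k_f(z_i)-U_f(z_i)|>\gamma$ for some $i\le N$ and some $f\in\{f_1,\dots,f_j\}$. This event does not depend on the signs, and $\mathbb P(B_k)\to0$.

On $B_k$, the maximum defining $\Psi_j(U^k)$ has nonnegative expectation over the signs. Outside $B_k$, it is at least the maximum defining $\Psi_j(U)$, minus $2\gamma+o(1)$. The latter maximum is integrable, so $\Psi_j(U)\le b+2\gamma$. Let $\gamma\to0$ and then $j\to\infty$. Monotone convergence gives $\mathcal R_N(\mathcal F)\le\Psi(U)\le b$. ∎
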